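# SHIFTED SOLVES AND THE LIMITS OF β-INDEPENDENT SOLVERS FOR PDE-CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioners of Rees, Dollar, and Wathen for distributed control are built from forward and adjoint PDE solves. Their iteration bound grows like $\beta^{-1/2}$ as the regularization parameter $\beta$ decreases. For Poisson's equation, shifted solves remove this growth. We ask how far that remedy extends, assuming exact solves. For every normal discrete operator, wherever its spectrum lies, three shifts give a Schur complement preconditioner with eigenvalues in $[1,25/9]$, provided the shifted matrices are nonsingular. For general operators with a given stability constant, the original constraint preconditioner cannot be improved. In large dimension, projected conjugate gradients with this preconditioner has exactly the smallest worst-case error among deterministic black-box algorithms, even those that may solve with arbitrary modifications of the operator. For methods built from products, scalar-shifted solves, and linear combinations, the same convergence rate is optimal for one fixed elliptic system on the unit square. Such methods also fail to be robust for a scalar transport equation and, with respect to the Reynolds number, for a linearized shear flow.

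**Key words.** PDE-constrained optimization, saddle-point problems, preconditioning, lower bounds, normal matrices

**AMS subject classifications.** 49M25, 65F08, 65F10, 65N22, 65Y20

## 1. Introduction.

Let $\mathcal L$ be a linear differential operator with homogeneous boundary conditions. Given a desired state $\hat u$ and $\beta>0$, the associated distributed control problem is

$$\min_{u,f}\ \tfrac12\|u-\hat u\|_{L_2}^2+\beta\|f\|_{L_2}^2\qquad\text{subject to}\qquad \mathcal Lu=f. \tag{1.1}$$

We write $K$ for the discretization of $\mathcal L$ and $M$ for the mass matrix.

Rees, Dollar, and Wathen [13] gave two mesh-independent preconditioners for (1.1) with $\mathcal L=-\nabla^2$. One is block diagonal and is used with MINRES. The other is a constraint preconditioner for the projected conjugate gradient (PPCG) method. Both deteriorate as $\beta\to0$. The authors set against this the generality of their approach, which asks only for forward and adjoint solvers. They questioned whether $\beta$-independent methods, such as that of Schöberl and Zulehner [14], would carry over to other PDEs.

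Later work obtained $\beta$-independence from a small extension of the forward solver, namely solves with $K+zM$. Pearson and Wathen [11], [12] found a Schur complement approximation of this kind with eigenvalues in $[\frac12,1]$ whenever $K+K^T$ is positive semidefinite; see also Zulehner [16]. For symmetric $K$, Choi, Farhat, Murray, and Saunders [2] factorize the Schur complement exactly with imaginary shifts. In each case the numerical range of $K$ lies in a half-plane and the shift stays away from it. The robust preconditioners of Mardal, Nielsen, and Nordaas [8] take another route, which needs a solver for an operator of twice the order.

We ask whether shifted solves give $\beta$-independence for every PDE. The answer has three parts.

- They do for every normal operator, even when the shifts are surrounded by eigenvalues (Theorem 3.1).
- They do not in general. Over all operators with a given stability constant, and in large dimension, the PPCG method of [13] is exactly optimal among deterministic black-box algorithms. This holds even if $zM$ may be replaced by any matrix (Theorem 4.3).
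- For scalar shifts, the obstruction occurs in explicit PDEs. For one fixed elliptic system, suitable data, and fine meshes, any block method (Definition 2.2) needs about $(2\beta)^{-1/2}\ln(1/\varepsilon)$ products and solves to reach accuracy $\varepsilon$. The preconditioner of [13] attains this rate (Corollary 5.2).

Several ingredients are classical. The adversary argument in section 4 follows Nemirovsky and Yudin; see [9] for linear equations accessed through products with a matrix and its transpose. The tridiagonal chain is a version of Nesterov's example [10]. Matrices of the form $A^{-1}A^*$ are studied in [3], and the shear flow example uses the lift-up effect [4], [15]. To our knowledge, the three-shift preconditioner and the lower bounds for shifted and modified solves are new.

Section 2 fixes the setting. Section 3 treats normal operators, section 4 proves the lower bounds, and section 5 applies them to three PDEs. Section 6 concludes. All solves and all arithmetic are exact.

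## 2. Formulation and structure.

Let $K\in\mathbb R^{n\times n}$ be nonsingular and $M$ symmetric positive definite. The discrete problem minimizes $J=\frac12\|u-\hat u\|^2+\beta\|f\|^2$ subject to $Ku=Mf$. Norms and adjoints, written with a star, refer to the $M$ inner product. The optimality system and its Schur complement are

$$\begin{bmatrix}2\beta M&0&-M\\0&M&K^T\\-M&K&0\end{bmatrix}\begin{bmatrix}f\\u\\\lambda\end{bmatrix}=\begin{bmatrix}0\\M\hat u\\0\end{bmatrix},\qquad S=\frac1{2\beta}M+KM^{-1}K^T. \tag{2.1}$$

Put

$$\mu=\sqrt{2\beta},\qquad \theta=\operatorname{arsinh}\mu,\qquad T=K^{-1}M,\qquad H=\mu^2I+T^*T.$$

The optimal control solves $Hf_\star=T^*\hat u$, and $J(f)-J(f_\star)=\frac12\|f-f_\star\|_H^2$. Equivalently, $g=\mu f_\star$ and $r=\hat u-Tf_\star$ satisfy

$$\begin{bmatrix}I&-T^*/\mu\\T/\mu&I\end{bmatrix}\begin{bmatrix}g\\r\end{bmatrix}=\begin{bmatrix}0\\\hat u\end{bmatrix}. \tag{2.2}$$

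This matrix is the identity plus a skew-adjoint matrix, so its inverse has norm at most one.

The constraint preconditioner of [13] is

$$\mathcal P_{C1}=\begin{bmatrix}0&0&-M\\0&2\beta K^TM^{-1}K&K^T\\-M&K&0\end{bmatrix}. \tag{2.3}$$

It gives the same eigenvalues as a preconditioner of Biros and Ghattas [1]. We restate its known convergence bound for general $K$. The normalization $\|T\|\le1$ can always be arranged by rescaling $K$ and $\beta$.

THEOREM 2.1. *Let $\|T\|\le1$. After $k$ steps from zero, PPCG with $\mathcal P_{C1}$ satisfies*

$$\frac{\|f_k-f_\star\|_H}{\|f_\star\|_H}\le\frac1{\cosh 2k\theta}. \tag{2.4}$$

*The Chebyshev semi-iteration with the same preconditioner satisfies this bound also in the norm $\|\cdot\|$.*

*Proof.* PPCG is conjugate gradients for $M+\mu^2K^TM^{-1}K$, preconditioned by $\mu^2K^TM^{-1}K$ [13, section 4]. Substituting $u=Tf$ turns it into conjugate gradients for $Hf=T^*\hat u$. The spectrum of $H$ lies in $[\mu^2,\mu^2+1]$, and $1+2\mu^2=\cosh2\theta$. Both claims are now the usual Chebyshev bound [5]. ∎

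We compare this with the following class of methods.

DEFINITION 2.2. A *forward operation* is a product with $K$ or a solve with a nonsingular matrix $K+zM$, $z\in\mathbb C$. An *adjoint operation* is the same with $K^T$. A *block method* computes a control from $\hat u$ by a finite sequence of these operations, products with $M^{\pm1}$, and linear combinations. Shifts and coefficients may be chosen in any way, even randomly or with knowledge of $f_\star$. A *round* is a maximal run of adjoint operations with no forward operation between them.

The class contains every Krylov method for (2.1) started from zero, flexible or not, whose preconditioner is assembled from these operations. A method with $k$ rounds performs at least $2k-1$ forward and adjoint operations. The methods of Theorem 2.1 use one round and two PDE solves per step.

## 3. Preconditioning for normal operators.

Let $A=\mu M^{-1}K$, so that $S=\mu^{-2}M(I+AA^*)$. In this section $A$ is normal. This covers every translation-invariant discretization of a scalar constant-coefficient operator on a periodic grid. An example is $-\nabla^2u+w\cdot\nabla u-cu$, whose eigenvalues can surround the origin on a region much larger than $|z|\le 1/\mu$.

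In that situation the shifted inverses can be arbitrarily large. However, $(A+z)^*(A+z)^{-1}$ is always unitary. It records the direction in which an eigenvalue is seen from $-z$, and three such directions locate the eigenvalue. With $\omega=e^{2\pi i/3}$ we therefore define

$$Q=\frac13\sum_{j=0}^2(A+\omega^jI)^*(A+\omega^jI)^{-1},\qquad \widehat S^{-1}=\mu^2(I-Q^*Q)M^{-1}. \tag{3.1}$$

Apart from mass matrix operations, applying $\widehat S^{-1}$ takes one solve with each matrix $K+\mu^{-1}\omega^jM$, one with each conjugate transpose, and two products. The terms $j=1,2$ are complex conjugates, so $Q$ is real.

THEOREM 3.1. *Let $A$ be normal and the three matrices $A+\omega^jI$ nonsingular. Then $\widehat S$ is symmetric positive definite, and the eigenvalues of $\widehat S^{-1}S$ lie in $[1,25/9]$.*

*Proof.* We have $\widehat S^{-1}S=(I-Q^*Q)(I+AA^*)$. Use an orthonormal eigenbasis of $A$, and let $z$ be an eigenvalue of modulus $t$. The identities

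$$\sum_{j=0}^2\frac1{z+\omega^j}=\frac{3z^2}{z^3+1},\qquad\sum_{j=0}^2\frac{\omega^{-j}}{z+\omega^j}=-\frac{3z}{z^3+1}$$

show that the corresponding eigenvalue of $Q$ is

$$\varphi=\frac{z(t^2-1)}{z^3+1}.$$

Since $|t^3-1|\le|z^3+1|\le t^3+1$, we obtain

$$\frac{t|t-1|}{t^2-t+1}\le|\varphi|\le\frac{t(t+1)}{t^2+t+1}.$$

This also holds for $t=1$, where $\varphi=0$. For either sign,

$$(1+t^2)\big[(t^2\pm t+1)^2-(t^2\pm t)^2\big]=(t^2\pm t+1)^2+t^4.$$

Hence

$$1+\frac{t^4}{(t^2+t+1)^2}\le(1-|\varphi|^2)(1+t^2)\le1+\frac{t^4}{(t^2-t+1)^2}.$$

The right-hand side is at most $25/9$, because $t^2-t+1=\frac34t^2+(\frac t2-1)^2$. Finally, $I-Q^*Q$ is self-adjoint and positive in the $M$ inner product, which gives the first claim. ∎

COROLLARY 3.2. *Under the same assumptions, preconditioning* (2.1) *by $\operatorname{diag}(2\beta M,M,\widehat S)$ gives the eigenvalues $1$ and $\frac12(1\pm\sqrt{1+4s})$ with $1\le s\le25/9$. If $2\beta\widehat S$ replaces the middle block of* (2.3), *the relative $H$-norm error of PPCG after $k$ steps is at most $2\cdot4^{-k}$.*

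*Proof.* As in [13, Proposition 3.2], an eigenvalue $\lambda\ne1$ has the property that $\lambda^2-\lambda$ is an eigenvalue of $\widehat S^{-1}S$. For PPCG the reduced matrix is $M(I+A^*A)$, which equals $2\beta S$ by normality. A condition number of $25/9$ gives the factor $1/4$. ∎

For a given $K$, the nonsingularity assumption excludes finitely many $\beta$. For those values one can build $\widehat S$ from a nearby parameter, at an arbitrarily small cost in the bounds.

The shifts in (3.1) do not depend on $K$. Among shift sets that are fixed in advance and closed under conjugation, three points is the minimum.

PROPOSITION 3.3. *Let $Z\subset\mathbb C$ be finite, closed under conjugation, and contained in a line. Let $\beta>0$, $m\ge1$, and $0<\delta<1$. There are a real normal $K$, with $M=I$, and a real $\hat u\neq0$ such that every block method with at most $m$ forward and adjoint operations and shifts in $Z$ has $\|f-f_\star\|\ge(1-\delta)\|f_\star\|$.*

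*Proof.* The set $-Z$ lies on the real axis or on a vertical line. Remove $-Z$ and $0$ from that line and call the remainder $\mathcal G$. If $K$ is normal with spectrum in $\mathcal G$, then $K^T$ is an affine function of $K$. Thus $f=p(K)\hat u$, where $p$ belongs to the finite-dimensional space $\mathcal R$ of rational functions whose poles lie in $-Z\cup\{\infty\}$ and have order at most $m$. Also $f_\star=\psi(K)\hat u$, where $\psi(\lambda)=\lambda/(1+\mu^2|\lambda|^2)$.

No $p\in\mathcal R$ satisfies $|1-p/\psi|\le1-\delta$ on all of $\mathcal G$. Such a $p$ would obey $|p|\le2|\psi|$, so it would have no poles and vanish at infinity, forcing $p=0$.

Each point of $\mathcal G$ imposes a closed condition on $p$, and sufficiently many points confine $p$ to a compact set. So the inequality is already impossible on some finite $F\subset\mathcal G$, which we take closed under conjugation. The minimax theorem gives probability weights $w_\lambda$ with

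$$\sum_{\lambda\in F}w_\lambda|1-p(\lambda)/\psi(\lambda)|^2\ge(1-\delta)^2\qquad\text{for all }p\in\mathcal R.$$

The reflected weights have the same property, so by averaging we may assume $w_{\bar\lambda}=w_\lambda$. Take a real normal $K$ with spectrum $F$ and a real $f_\star$ with these spectral weights, and set $\hat u=\psi(K)^{-1}f_\star$. ∎

## 4. Optimality of constraint preconditioning.

The lower bounds use operators whose main effect is a one-way coupling between two groups of unknowns. A shifted solve crosses the coupling once, whatever the shift, and only an adjoint operation can cross back.

Let $C$ act on sequences by $Ce_j=\frac12(e_{j-1}+e_{j+1})$ for $j\ge1$, where $e_0=0$. For $\kappa>0$ put $\vartheta=\operatorname{arsinh}(1/\kappa)$ and

$$\gamma=\sum_{l\ge1}(-1)^{l-1}e^{-2l\vartheta}e_{2l},\qquad\rho=\sum_{l\ge0}(-1)^le^{-(2l+1)\vartheta}e_{2l+1}.$$

LEMMA 4.1. *We have*

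$$\kappa C\rho=\gamma,\qquad\rho+\kappa C\gamma=\tfrac\kappa2e_1. \tag{4.1}$$

*Moreover, $\|\gamma\|^2=(e^{4\vartheta}-1)^{-1}$ and $\|\rho\|=e^\vartheta\|\gamma\|$. The entries of $\gamma$ with index greater than $2k$ have norm $e^{-2k\vartheta}\|\gamma\|$.*

*Proof.* Rows $j\ge2$ of (4.1) follow from $\frac\kappa2(e^{-(j-1)\vartheta}-e^{-(j+1)\vartheta})=e^{-j\vartheta}$. The case $j=1$ of this identity gives the first row. The norms are geometric sums. ∎

Let $C'$, $\gamma'$, and $\rho'$ be the truncations to indices $1\le j<\ell$, where $\ell\ge3$.

PROPOSITION 4.2. *Let $M$ be a multiple of the identity. Suppose that orthonormal vectors $a_j,b_j$, $1\le j<\ell$, span a subspace invariant under $T$ and $T^*$. Suppose also that, in the basis $(a,b)$,*

$$\frac1\mu T=\begin{bmatrix}E&0\\\kappa D_2C'D_1&E\end{bmatrix}, \tag{4.2}$$

*where $E,D_1,D_2$ are positive diagonal matrices and $D_1,D_2\le I$. Set*

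$$\Delta=\frac{\|(D_1^{-1}-I)\gamma'\|+\|(D_2^{-1}-I)\rho'\|}{\|\gamma\|},$$

$$\delta=3\Delta+\|E\|(1+e^\vartheta+\Delta)+(1+\kappa)e^{-(\ell-2)\vartheta}.$$

*If $\hat u$ is a nonzero multiple of $b_1$, every block method with at most $k$ rounds satisfies*

$$\frac{\|f-f_\star\|}{\|f_\star\|}\ge e^{-2k\vartheta}-2\delta. \tag{4.3}$$

*This remains true if the method may also use, without charge, any operator having all $a_j,b_j$ as eigenvectors.*

*Proof.* We first locate $f$. On the subspace, $T^{-1}+zI$ is block lower triangular. Its diagonal blocks are diagonal, and its remaining block is $C'$ multiplied on both sides by diagonal matrices. Its inverse has the same form.

A forward operation therefore maps $a_j$ into $\operatorname{span}\{a_j,b_{j\pm1}\}$ and rescales $b_j$. An adjoint operation maps $b_j$ into $\operatorname{span}\{b_j,a_{j\pm1}\}$ and rescales $a_j$. By induction on the rounds,

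$$f\in\operatorname{span}\{a_2,a_4,\dots,a_{2k},\ b_1,b_3,\dots,b_{2k+1}\}.$$

Padding vectors with zeros, Lemma 4.1 gives

$$\|\mu f-(\gamma,0)\|\ge e^{-2k\vartheta}\|\gamma\|. \tag{4.4}$$

Next we locate $f_\star$. Scale the data so that $\hat u=\frac\kappa2(D_2)_{11}b_1$, and insert

$$g_0=(D_1^{-1}\gamma',0),\qquad r_0=(0,D_2^{-1}\rho')$$

into (2.2). By (4.1), the residuals of the two block rows are

$$\big((D_1^{-1}-D_1)\gamma',\ -ED_2^{-1}\rho'\big)\qquad\text{and}\qquad\big(ED_1^{-1}\gamma',\ (D_2^{-1}-D_2)\rho'\big),$$

apart from one truncation term at index $\ell-1$. That term has modulus at most $\frac\kappa2e^{-\ell\vartheta}\le\kappa e^{-(\ell-2)\vartheta}\|\gamma\|$.

We have $0\le D_i^{-1}-D_i\le2(D_i^{-1}-I)$, and the inverse in (2.2) has norm at most one. Hence

$$\|\mu f_\star-g_0\|\le\big[2\Delta+\|E\|(1+e^\vartheta+\Delta)+\kappa e^{-(\ell-2)\vartheta}\big]\|\gamma\|.$$

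Also $\|g_0-(\gamma,0)\|\le(\Delta+e^{-(\ell-2)\vartheta})\|\gamma\|$, so

$$\|\mu f_\star-(\gamma,0)\|\le\delta\|\gamma\|. \tag{4.5}$$

By (4.4) and (4.5), the relative error is at least $(e^{-2k\vartheta}-\delta)/(1+\delta)\ge e^{-2k\vartheta}-2\delta$. ∎

One might hope to escape this bound by using a matrix shift, or by doing something other than forming linear combinations. We now show that neither helps when $K$ is a black box.

Let $M=I$ and $\hat u=e_1$. A *forward query* specifies $X,Y\in\mathbb C^{n\times n}$ and $c\in\mathbb C^n$. If $XK+Y$ is nonsingular, the answer is the solution $(x,y)$ of

$$Kx=y,\qquad Xy+Yx=c. \tag{4.6}$$

Otherwise the answer is that the system is singular. An *adjoint query* uses $K^T$. Thus a query closes the state equation with any $n$ linear conditions on state and control. Products correspond to $X=0$, $Y=I$, and solves with $K+Y$ to $X=I$. Between queries the algorithm may compute anything. Rounds are defined as before.

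THEOREM 4.3. *Let $\beta>0$, $k,m\ge1$, and $n\ge2(m+1)(k+2)$. Consider a deterministic algorithm that accesses $K$ through at most $m$ queries, with at most $k$ rounds, and returns a control $f$. Then*

$$\sup_{K\in\mathbb R^{n\times n},\ \|K^{-1}\|\le1}\ \frac{\|f-f_\star\|_H}{\|f_\star\|_H}\ \ge\ \frac1{\cosh2k\theta}.$$

*Thus* (2.4) *is the smallest possible worst-case error.*

*Proof.* We use the sharpness of the conjugate gradient bound [6]. For any $0<a<b$, there are a symmetric matrix of order $k+1$ with spectrum in $[a,b]$ and a right-hand side for which the relative energy error at step $k$ equals $1/\mathcal T_k(\frac{b+a}{b-a})$. Here $\mathcal T_k$ is the Chebyshev polynomial.

Fix $0<\tau<\frac12$ and take $[a,b]=[\mu^2+\tau,\mu^2+1-\tau]$. In the Lanczos basis the matrix is tridiagonal and the right-hand side is a multiple of $e_1$. Cholesky factorization in reverse order writes the matrix as $\mu^2I+B^TB$, with $B$ nonsingular, lower bidiagonal, and $\|B\|^2\le1-\tau$.

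We shall choose real orthonormal vectors $v_1,p_1,\dots,v_{k+1},p_{k+1}$, in this order, with $v_1=\hat u$. For $0<\eta\le\tau/2$ put

$$N=\sum_{i,l}B_{li}\,v_lp_i^T,\qquad T=\eta I+N,\qquad K=T^{-1}.$$

Since $N^2=0$, the matrix $T$ is nonsingular, and $\|T\|\le\eta+\sqrt{1-\tau}\le1$.

The vector $p_j$ is chosen just before round $j$, and $v_{j+1}$ just after it. All remaining vectors, which include $p_{k+1}$, are chosen after the algorithm returns $f$.

*Forward queries.* Suppose that $j\ge0$ rounds have been completed. Write $T=T_0+N_1$, where $N_1=N\sum_{i>j}p_ip_i^T$. As $B$ is lower bidiagonal, $T_0$ involves only $p_1,\dots,p_j$ and $v_1,\dots,v_{j+1}$, and so is already determined. System (4.6) is equivalent to $(X+YT)y=c$, $x=Ty$. Let $W=X+YT_0$.

If $W$ is singular, we report singularity. We pick a null vector $y\neq0$ of $W$ and require $p_i^Ty=0$ for $i>j$. Then $y$ is also a null vector of $X+YT$.

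If $W$ is nonsingular, we answer $y=W^{-1}c$ and $x=T_0y$. With $F=W^{-1}Y$, we require

$$p_i^Ty=0,\qquad p_i^TFv_l=0\qquad(i>j,\ 1\le l\le k+1). \tag{4.7}$$

The first condition gives $N_1y=0$, so the answer solves (4.6) for the final $K$. The second gives $(FN_1)^2=0$, so $X+YT=W(I+FN_1)$ is nonsingular.

*Adjoint queries.* In round $j$ we split $T^T$ in the same way, with remainder $N^T\sum_{i>j}v_iv_i^T$. The other part involves only $v_1,\dots,v_j$ and $p_1,\dots,p_j$. We proceed as above with the roles of $p$ and $v$ interchanged.

*Consistency.* We also require $p_{k+1}^Tf=0$. Every condition involves a vector that is still unchosen when the condition arises. We impose it on the last-chosen vector that it involves, where it is linear and homogeneous.

Each query puts at most $2(k+2)$ real conditions on any one vector. Orthogonality to earlier vectors and to $f$ adds at most $2k+3$. The total is less than $n$, so each vector can be chosen. Since the algorithm is deterministic, its run on the final $K$ is the run just described.

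*The error.* The span $\mathcal V$ of the chosen vectors is invariant under $T$ and $T^T$ and contains $f_\star$. The relative error is therefore at least

$$\epsilon(\eta)=\min\left\{\frac{\|g-f_\star\|_H}{\|f_\star\|_H}:\ g\in\mathcal V,\ p_{k+1}^Tg=0\right\}.$$

Written in the basis $(p,v)$, this number depends only on $B$, $\mu$, and $\eta$, and it is continuous at $\eta=0$.

At $\eta=0$ we have $H|_{\mathcal V}=\operatorname{diag}(\mu^2I+B^TB,\mu^2I)$ and $T^T\hat u=B_{11}p_1$. The $k$th Krylov space is $\operatorname{span}\{p_1,\dots,p_k\}$, so $\epsilon(0)=1/\mathcal T_k(\frac{b+a}{b-a})$. Letting $\eta\to0$ and then $\tau\to0$ gives $1/\mathcal T_k(1+2\mu^2)=1/\cosh2k\theta$. ∎

## 5. Results for three PDEs.

We now give explicit differential operators on which every block method is slow. The first is independent of $\beta$, and its forward problem amounts to two Poisson solves.

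*Example* 5.1. On $(0,1)^2$, with $c=\cos\pi x_1$, consider the triangular elliptic system

$$-\nabla^2u_1=f_1,\qquad-\nabla^2\big(u_2+c\,\nabla^2u_1\big)=f_2,$$

with $u_1=u_2+c\nabla^2u_1=0$ on the boundary. Let $h=1/\ell$ with $\ell\ge3$. Let $L$ be the five-point discretization of $-\nabla^2$, and $\Gamma$ the diagonal matrix of nodal values of $c$. We take

$$M=h^2I,\qquad K=h^2\begin{bmatrix}L&0\\-L\Gamma L&L\end{bmatrix},\qquad T=\begin{bmatrix}L^{-1}&0\\\Gamma&L^{-1}\end{bmatrix}.$$

COROLLARY 5.2. *In Example* 5.1, *$\|T\|\le1$ on every mesh. For all $\beta,\delta_0>0$ there are an integer $q$ and $h_0>0$ such that, for $h\le h_0$ and $\hat u=(0,\sin\pi x_1\sin q\pi x_2)$, every block method with at most $k$ rounds satisfies*

$$\frac{\|f-f_\star\|}{\|f_\star\|}\ge e^{-2k\theta}-\delta_0.$$

*Proof.* We use Euclidean norms, since $M$ is a multiple of $I$. Let $\Sigma$ be the diagonal matrix of nodal values of $\sin\pi x_1$. Hardy's inequality [7] states that

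$$\sum_{i=1}^p\frac{v_i^2}{i^2}\le4\sum_{i=1}^p(v_i-v_{i-1})^2\qquad\text{when }v_0=0.$$

Apply it from both ends of each horizontal grid line, and use $\sin\pi x\ge2\min(x,1-x)$. This gives $\|\Sigma^{-1}v\|^2\le v^TLv$.

The smallest eigenvalue of $L$ is $8h^{-2}\sin^2(\pi h/2)\ge16$, so $\|\Sigma^{-1}L^{-1}\|\le\frac14$. By transposition, $\|L^{-1}v\|\le\frac14\|\Sigma v\|$. Therefore

$$\begin{aligned}\|Tf\|^2&=\|\Gamma f_1\|^2+\|L^{-1}f_1\|^2+2f_2^TL^{-1}\Gamma f_1+\|L^{-1}f_2\|^2\\&\le\|\Gamma f_1\|^2+\tfrac5{16}\big(\|\Sigma f_1\|^2+\|f_2\|^2\big)\le\|f\|^2.\end{aligned}$$

For $q<\ell$, let $s_j$ be the nodal vector of $\sin j\pi x_1\sin q\pi x_2$. The vectors $s_1,\dots,s_{\ell-1}$ are orthogonal and of equal norm. They are eigenvectors of $L$ with eigenvalues at least $4q^2$. Moreover, $\Gamma s_j=\frac12(s_{j-1}+s_{j+1})$, with $s_0=s_\ell=0$.

After normalization, $a_j=(s_j,0)$ and $b_j=(0,s_j)$ satisfy (4.2) with $\kappa=1/\mu$, $D_1=D_2=I$, and $\|E\|\le1/(4q^2\mu)$. Thus $\vartheta=\theta$ and

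$$\delta\le\frac{1+e^\theta}{4q^2\mu}+(1+\mu^{-1})e^{-(\ell-2)\theta}.$$

Choose $q$, and then $h_0$, so that $2\delta\le\delta_0$. ∎

Take $\delta_0=\varepsilon<\frac12$. With Theorem 2.1, the least number $k_\varepsilon$ of rounds that gives relative control error $\varepsilon$ satisfies

$$\frac{\ln(1/(2\varepsilon))}{2\operatorname{arsinh}\sqrt{2\beta}}\ \le\ k_\varepsilon\ \le\ \left\lceil\frac{\ln(2/\varepsilon)}{2\operatorname{arsinh}\sqrt{2\beta}}\right\rceil.$$

The upper bound uses $\mathcal P_{C1}$ and no shifts. The next example shows that the obstruction is not confined to systems.

*Example* 5.3. On $(0,1)^2$, consider the transport equation $w\,\partial u/\partial x_1=f$ with $u(0,x_2)=0$. For $\eta>0$ let

$$\xi=\frac{\eta^2}{\eta^2+x_2^2},\qquad w=\begin{cases}\xi/\eta,&x_1<\xi,\\(1-\xi)/\eta,&x_1>\xi.\end{cases}$$

We leave this problem undiscretized, with $M=I$. Products with $K$ or its adjoint are allowed on their domains.

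PROPOSITION 5.4. *In Example* 5.3, *$\|T\|\le1+\eta$. There is a desired state, independent of $\beta$, for which every block method with at most $k$ rounds satisfies*

$$\frac{\|f-f_\star\|}{\|f_\star\|}\ge e^{-2k\theta}-\frac{2\eta(1+e^\theta)}\mu.$$

*Proof.* Represent $f$ by the pair

$$\big(\sqrt\xi\,f(\xi s,x_2),\ \sqrt{1-\xi}\,f(\xi+(1-\xi)s,x_2)\big),\qquad0<s<1.$$

This map is unitary. Let $Vg=\int_0^sg$ and $\Pi g=\int_0^1g$ act in the variable $s$. Since $\eta\sqrt{(1-\xi)/\xi}=x_2$, integration along streamlines gives

$$T=\begin{bmatrix}\eta V&0\\x_2\Pi&\eta V\end{bmatrix}.$$

The norm bound follows from $\|V\|\le1$.

Write $x_2=\cos\phi$ with $0<\phi<\pi/2$, and put $s_j=\sin j\phi/\sqrt{\sin\phi}$. Let $a_j=(s_j,0)$ for even $j\ge2$ and $b_j=(0,s_j)$ for odd $j$. These functions are orthogonal and of equal norm, which we scale to one. Also $x_2s_j=\frac12(s_{j-1}+s_{j+1})$. Take $\hat u$ proportional to $b_1$.

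Every shifted inverse $T(I+zT)^{-1}$ is block lower triangular. Its diagonal blocks act only in $s$, and its lower block is $x_2$ times an operator in $s$. Products with $K$ and its adjoint act on each component as $\pm\eta^{-1}\partial_s$. After $k$ rounds, the first component of $f$ is therefore a combination of $s_2,\dots,s_{2k}$ with coefficients depending on $s$. It is orthogonal to $a_j$ for $j>2k$, so (4.4) holds with $\kappa=1/\mu$.

Normalize $\hat u=\frac\kappa2b_1$, and insert $g_0=\sum\gamma_ja_j$ and $r_0=\sum\rho_jb_j$ into (2.2). By (4.1), only the blocks $\eta V$ leave a residual. This gives (4.5) with $\delta=\eta(1+e^\theta)/\mu$, and the claim follows as before. ∎

Copies of this velocity field with $\eta=2^{-i}$ can be compressed into disjoint horizontal strips. The solution operator is then the orthogonal sum of those above. We obtain one stable scalar equation, with a positive but unbounded velocity, on which the lower bound $e^{-2k\theta}-\delta_0$ holds for every $\beta$ and $\delta_0>0$, for suitable data.

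Our last example concerns incompressible flow control, the application named in [13, section 6].

*Example* 5.5. Linearize the steady Navier–Stokes equations with unit viscosity about the shear flow $U=(R\sin x_2,0,0)$:

$$-\nabla^2u+(U\cdot\nabla)u+(u\cdot\nabla)U+\nabla p=f,\qquad\nabla\cdot u=0.$$

States and controls are $2\pi$-periodic, divergence-free fields of mean zero that do not depend on $x_1$. We use a Fourier–Galerkin discretization with wave numbers less than $\ell$ in modulus in each variable, and an orthonormal basis. The matrix $K$ is block triangular with positive definite diagonal blocks, and hence nonsingular.

COROLLARY 5.6. *There are constants $c_1,R_0>0$ with the following property. For each $R\ge R_0$ there are $\beta$, of order $R^{-4/3}$, and $\hat u$ such that, for all sufficiently large $\ell$, every block method needs at least $c_1R^{1/3}$ rounds to achieve $\|f-f_\star\|\le\frac12\|f_\star\|$. This holds even if shifted Stokes and Oseen solves are free.*

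*Proof.* Put $q=\lceil R^{1/3}\rceil<\ell$ and $\lambda_j=j^2+q^2$. For $1\le j<\ell$, the fields

$$a_j=\lambda_j^{-1/2}\big(0,\ q\sin jx_2\cos qx_3,\ -j\cos jx_2\sin qx_3\big),\qquad b_j=-\big(\sin jx_2\cos qx_3,\ 0,\ 0\big)$$

are divergence-free, orthogonal, and of equal norm. With $b_0=b_\ell=0$,

$$Ka_j=\lambda_ja_j-\tfrac12Rq\lambda_j^{-1/2}(b_{j-1}+b_{j+1}),\qquad Kb_j=\lambda_jb_j.$$

Their span is also invariant under $K^T$, because $(0,\sin jx_2\cos qx_3,0)$ differs from a multiple of $a_j$ by a gradient. Since $U\cdot\nabla$ annihilates them, they are eigenvectors of the Stokes and Oseen operators.

Set $\mu=c_0/q^2$, with $c_0\ge1$ to be chosen, and let $\Lambda=\operatorname{diag}(\lambda_j)$. Inverting $K$ gives (4.2) with

$$E=(\mu\Lambda)^{-1},\qquad D_1=q^3\Lambda^{-3/2},\qquad D_2=q^2\Lambda^{-1},\qquad\kappa=\frac R{c_0q^2}.$$

For $R\ge1$ we have $\|E\|\le1/c_0$ and $R^{1/3}/(4c_0)\le\kappa\le q/c_0$.

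Assume $R\ge(4c_0)^3$. Then $\kappa\ge1$ and $1/(2\kappa)\le\vartheta\le1/\kappa$, and $\|\gamma\|^2$ is comparable to $\kappa$. The $j$th entry of $D_i^{-1}-I$ is at most a constant times $(j/q)^2+(j/q)^3$. Since $\sum_jj^{2p}e^{-2j\vartheta}=O(\kappa^{2p+1})$ for $p=2,3$,

$$\Delta=O\big((\kappa/q)^2+(\kappa/q)^3\big)=O(c_0^{-2}),$$

with absolute constants. We can therefore fix $c_0$, independently of $R$, so that $\delta\le1/20$ for all large $\ell$.

By (4.3), an error of at most $\frac12$ requires $e^{-2k\vartheta}\le0.6$. Hence $k\ge\kappa/4\ge R^{1/3}/(16c_0)$. ∎

*Remark* 5.7. Corollary 5.6 excludes simultaneous independence of $\beta$ and the Reynolds number $R$. We do not claim that the exponent $1/3$ is sharp. If the equation is rescaled to have unit shear and viscosity $1/R$, the parameter used is of order $R^{2/3}$, so the difficulty arises when control is expensive.

## 6. Conclusion.

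The $\beta$-dependence of the constraint preconditioner in [13] is unavoidable at the level of generality for which it was intended. If only a stability bound is known, no deterministic black-box method has a smaller worst-case error for the same number of rounds in large dimension. For block methods, the same rate is forced by a single elliptic system. On the other hand, the half-plane condition behind existing shifted preconditioners is not necessary, since normality alone gives condition number at most $25/9$.

The lower bounds concern the stated classes of methods, and a solver that exploits further structure can avoid them. In Example 5.1, for instance, interchanging the two equations makes $K$ symmetric. Theorem 4.3 shows that no such device can be found deterministically for all operators from black-box access. Whether that theorem extends to randomized algorithms remains open. So does the behavior of (3.1) when the shifted solves are inexact.
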